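# Exact Robust Stability and a Convex Region of Attraction for DC Microgrids with Constant Power Loads Varying Freely Between Zero and Rated Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a DC microgrid whose network and controllers are linear and stable at no load. Its constant power loads (CPLs) may vary arbitrarily in time between zero and their ratings. We prove that the microgrid is robustly exponentially stable if and only if the ratings can be raised slightly without any load profile collapsing the voltage from the no-load state. In that case the robust region of attraction is exactly the interior of the set of states from which collapse is impossible, and it is convex. No passivity, monotonicity or restriction on topology is needed. The collapse margin is determined to any accuracy by load profiles of explicitly bounded duration. If the DC transfer resistances are nonnegative, one impulse response formula gives it within a factor of eight at every network size. For positive minimum loads we prove counterparts within a voltage band. In particular, under an explicit condition on the load and voltage limits, the vertex linear matrix inequalities (LMIs) of Liu, Zhang and Rizzoni are necessary for keeping the voltages in the band.

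## I. Introduction

Many loads in a DC microgrid are tightly regulated converters, which draw more current when their voltage drops. These CPLs cause two kinds of failure. The voltage may collapse, or the negative incremental resistance of the loads may excite oscillations. An operator usually knows only the range in which each load moves, and has to exclude both failures over that range.

Liu, Zhang and Rizzoni [1] formulated stability analysis for a range of loads. They enclose the Jacobians of all admissible equilibria in a polytope and give sufficient conditions for its stability, starting from a common Lyapunov function for its $2^n$ vertices. These conditions were later built into optimal power flow [2]. Decentralized small-signal certificates are given in [3], [4], the latter also over a set of operating points. For large disturbances, regions of attraction have been estimated from the inside with quadratic Lyapunov functions [5], [6] and Brayton–Moser potentials [7]. Exact results are known for static and monotone models. The feasible demands of a resistive grid form a convex set, and each has a unique long-term voltage semi-stable operating point [8]. A related monotone differential equation is analyzed in [9].

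Three gaps remain. First, stability of every equilibrium gives no guarantee while the loads are moving. Second, the certificates above are sufficient conditions. They describe neither the true stability limit nor the shape of the true region of attraction. Third, the exact theory relies on an order structure that inductors and dynamic controllers destroy.

This paper addresses these gaps for the nonlinear model with time-varying loads. Throughout, the network and its controllers are linear and stable at no load, and the loads have no rate limit. For loads between zero and their ratings we prove the following.

1. **Stability is equivalent to a margin against collapse** (Theorem 1). There is one threshold for the scale of the ratings. Above it, every initial state can be driven to collapse. Below it, trajectories with the same load profile converge to each other exponentially, on the whole interior of the set of secure states.
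2. **The exact problem is convex** (Lemma 1, Theorem 1). The robust region of attraction is convex. So is the set of robustly stabilizing voltage references.
3. **The threshold can be evaluated** (Theorems 2 and 3). Profiles of explicitly bounded duration determine it to any accuracy. When the DC transfer resistances are nonnegative, as in [1], a closed formula gives it within a factor of eight.

For positive minimum loads, Theorem 4 gives convexity and stability statements in a voltage band of relative half-width $\beta$. They cost a factor $1-\beta^2$ in the load limits, which is one percent for a band of $\pm10\%$. The theorem also gives a converse to the vertex condition of [1], under an inequality on the limits that the data of [1] satisfy.

Several ingredients have precedents. Convexity of invariant sets is known for convex difference inclusions and for suitable state-dependent disturbances [10], [11]. Lemma 1 observes that a range of CPLs has this structure exactly. Lemma 3 is a dynamic relative of the fact that the power flow Jacobian is singular midway between two solutions [12]. We also use exponential weighting [13], contraction along segments [14], and peak-gain robustness arguments [15]. To our knowledge, the equivalence and the convexity of the robust region of attraction are new.

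Section II gives the model, Section III the results, and Section IV two examples. Section V concludes.

## II. General DC Microgrid Modelling

Products, quotients, absolute values and inequalities of vectors are taken componentwise. The Euclidean norm is $\|\cdot\|$.

### A. Dynamic Model for Bus $k$

In the circuit of [1], each bus carries a droop-controlled source, a DC link capacitor, and a CPL behind an RLC filter:

$$
\begin{aligned}
L_{sk}\dot i_{sk}&=v_k^{\rm ref}-(r_{sk}+d_k)i_{sk}-v_{bk},\\
C_{bk}\dot v_{bk}&=i_{sk}-i_{lk}-\sum_{j\in\mathcal N_k}(v_{bk}-v_{bj})/r_{kj},\\
L_{lk}\dot i_{lk}&=v_{bk}-r_{lk}i_{lk}-v_k,\\
C_{lk}\dot v_k&=i_{lk}-p_k(t)/v_k .
\end{aligned}\tag{1}
$$

Here $v_k$ and $p_k$ are the voltage and power of the CPL, and $\mathcal N_k$ is the set of neighbors of bus $k$. All circuit parameters, droop gains $d_k$ and references are positive.

### B. $n$-bus DC Microgrid

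We work with the more general model

$$\dot x=Ax+Bv^{\rm ref}-Ei,\qquad v=Cx,\qquad i=p(t)/v,$$

where $v,i\in\mathbb R^n$ are the CPL voltages and currents.

**Assumption 1.** The matrix $A$ is Hurwitz. The no-load equilibrium $x^\circ=-A^{-1}Bv^{\rm ref}$ has voltages $V=Cx^\circ>0$.

With $y=x-x^\circ$ the model becomes

$$\dot y=Ay-Ei,\qquad v=V+Cy,\qquad i=p(t)/v. \tag{2}$$

Let $z(t)=Ce^{At}E$ be the impulse response of the impedance seen by the loads. Then

$$v(t)=V+Ce^{At}y_0-(z*i)(t),\qquad (z*i)(t)=\int_0^t z(t-s)i(s)\,ds. \tag{3}$$

The matrix of DC transfer resistances is $Z_0=\int_0^\infty z\,dt$.

*Remark 1.* Circuit (1) satisfies Assumption 1. With zero references and loads its stored energy is nonincreasing, and is constant only along the zero solution. Let $\mathcal L$ be the conductance Laplacian and $G=\operatorname{diag}(1/(r_{sk}+d_k))$. Since $\mathcal L+G$ is a nonsingular M-matrix,

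$$V=(\mathcal L+G)^{-1}Gv^{\rm ref}>0,\qquad Z_0=\operatorname{diag}(r_{lk})+(\mathcal L+G)^{-1}\ge0$$

entrywise. Model (2) also covers inductive lines and linear dynamic or distributed controllers, whenever Assumption 1 holds.

## III. Robust Stability Framework

### A. Robust Stability under Time-Varying CPLs

Fix ratings $\bar p>0$. Until Section III-D, a *profile* is a measurable function with $0\le p(t)\le\bar p$. The solution $y(t;y_0,p)$ of (2) is unique in the region $v>0$. It *collapses* if its maximal interval of existence in that region is finite. This can happen only if some voltage comes arbitrarily close to zero.

**Definition 1.** A triple $(y_0,V,\bar p)$ is *$T$-secure* if, for every profile, the solution exists on $[0,T]$ with $v>0$. It is *secure*, or $\infty$-secure, if this holds for all finite $T$. The *collapse margin* is

$$\alpha^*=\sup\{\alpha>0:\ (0,V,\alpha\bar p)\text{ is secure}\}.$$

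We write $\mathcal S$ for the set of $y_0$ such that $(y_0,V,\bar p)$ is secure.

Security asks only that the voltages stay positive. Stability asks for much more.

**Definition 2.** The microgrid is *robustly stable* if there are a nonempty set $\mathcal R$, forward invariant under all profiles, and constants $\rho,v_*,K,\mu>0$ with the following property. For every profile, every $y_0\in\mathcal R$ and every $y_0'$ with $\|y_0'-y_0\|\le\rho$, both solutions exist for all time, their voltages are at least $v_*$, and

$$\|y(t;y_0',p)-y(t;y_0,p)\|\le Ke^{-\mu t}\|y_0'-y_0\|.$$

**Definition 3.** Suppose $0\in\mathcal S$. The *robust region of attraction* $\mathcal D$ consists of the states $y_0\in\mathcal S$ whose voltages have a positive lower bound over all times and profiles, and for which

$$\sup_p\|y(t;y_0,p)-y(t;0,p)\|\to0\quad\text{as }t\to\infty.$$

We use two elementary facts repeatedly.

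*Scaling.* For $c>0$, the triple $(y_0,V,\bar p)$ is $T$-secure if and only if $(cy_0,cV,c^2\bar p)$ is.

*Continuation.* Let $(y_0,V,\bar p)$ be $T$-secure, and let $\tau\le T$ be finite. Suppose a current $i$ and its linear response (3) satisfy $v>0$ and $0\le vi\le\bar p$ on $[0,\tau)$. Then the state has a limit at $\tau$, and $v(\tau)>0$. Indeed, the state coincides with the solution for the profile $p=vi$, extended by zero.

### B. Robust Stability Analysis

**Lemma 1 (convexity).** For each $T\le\infty$, the set of $(y_0,V,q)$ with $q>0$ such that $(y_0,V,q^2)$ is $T$-secure is convex.

*Proof.* Take two members $(y_0^j,V^j,q^j)$, $j=1,2$, and their convex combination $(y_0,V,q)$ with weights $\theta_1,\theta_2$. Fix a profile $0\le p\le q^2$. Run two copies of the linear network,

$$\dot y^j=Ay^j-Ei^j,\qquad v^j=V^j+Cy^j,\qquad y^j(0)=y_0^j,$$

coupled through $v=\theta_1v^1+\theta_2v^2$ and

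$$i^j=\frac pv\cdot\frac{(q^j)^2/v^j}{\sum_{m=1}^2\theta_m(q^m)^2/v^m}.$$

This system is locally Lipschitz where both $v^j$ are positive. By the Cauchy–Schwarz inequality, the sum in the denominator is at least $(\sum_m\theta_mq^m)^2/v$, hence at least $p/v$. Therefore $0\le v^ji^j\le(q^j)^2$.

By continuation, the coupled solution exists with positive voltages up to time $T$. Since $\sum_j\theta_ji^j=p/v$, the function $\sum_j\theta_jy^j$ solves (2) with profile $p$, and its voltages are positive. ∎

**Lemma 2 (comparison).** Let $(y_0',V',\bar p)$ be $T$-secure, and suppose

$$d(t):=V-V'+Ce^{At}(y_0-y_0')>0\quad\text{for all }t\ge0.$$

Then $(y_0,V,\bar p)$ is $T$-secure, and each of its solutions has $v>d$ up to time $T$. If $y_0=y_0'$, then $(y(t),V',\bar p)$ is $(T-t)$-secure for $t<T$.

*Proof.* Take a solution for $(y_0,V)$, and feed its current $i$ to the linear network with data $(y_0',V')$. By (3), the resulting voltage is $v'=v-d$. While $v'>0$ we have $0\le v'i\le vi\le\bar p$. By continuation, $v'$ stays positive as long as the first solution exists, up to time $T$.

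Thus $v>d$. Since $d$ is bounded away from zero on bounded intervals, collapse is impossible. If $y_0=y_0'$, both networks have the same state, and the last claim follows by concatenating profiles. ∎

For $0\le\eta<1$, define the states that would remain secure at a reduced no-load voltage:

$$\mathcal S_\eta^T=\{y_0:\ (y_0,(1-\eta)V,\bar p)\text{ is }T\text{-secure}\},\qquad \mathcal S_\eta=\mathcal S^\infty_\eta .$$

These sets are convex by Lemma 1. For $\eta>0$, Lemma 2 shows that solutions of (2) from $\mathcal S^T_\eta$ satisfy

$$v>\eta V,\qquad 0\le i\le\bar p/(\eta V) \tag{4}$$

up to time $T$. It also shows that $\mathcal S_\eta$ is forward invariant for (2).

The next lemma is the key step. A growing solution of the *linearized* equation can be reproduced in the *nonlinear* microgrid, with either sign, by reducing the loads. One of the two signs would lead to collapse.

**Lemma 3 (linearization).** Let $\eta>0$, and let a solution of (2) start in $\mathcal S_\eta^T$. Put $g=i/v$. Let $\tau\le T$ be finite, and let $w,f$ be continuous on $[0,\tau]$ with

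$$w=f+z*(gw),\qquad |f|\le c\,\eta V$$

for a scalar $c>0$. Then $|w|<cv$ on $[0,\tau]$.

*Proof.* By linearity we may take $c=1$. Feed the currents $i^\pm=i\mp gw=g(v\mp w)$ to the network with data $(y_0,(1-\eta)V)$. By (3), the resulting voltages are

$$v^\pm=v-\eta V\pm(w-f)\le v\pm w .$$

Both are positive at time zero. As long as both are positive, we have $|w|<v$. Hence $i^\pm\ge0$ and

$$0\le v^\pm i^\pm\le g\,(v+w)(v-w)\le gv^2=p\le\bar p .$$

By continuation, there is no first time at which a component of $v^+$ or $v^-$ vanishes. So $|w|<v$ throughout. ∎

We now turn this bound into exponential decay. For $\mu>0$ with $A+\mu I$ Hurwitz, define the seminorm

$$\|\Delta\|_\mu=\sup_{t\ge0}\max_k\ e^{\mu t}\,|(Ce^{At}\Delta)_k|/V_k$$

and the numbers

$$\Lambda=\max_k\sum_l\frac{\bar p_l}{V_kV_l}\int_0^\infty e^{\mu t}|z_{kl}|\,dt,\qquad
\chi=\max_k\sum_l\frac{\bar p_l}{V_kV_l}\int_0^\infty (e^{\mu t}-1)|z_{kl}|\,dt .$$

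Call such a $\mu$ an *$\eta$-rate* if $\chi\le\eta^2/2$. Since $\chi=O(\mu)$, every sufficiently small $\mu$ is an $\eta$-rate.

**Lemma 4 (contraction).** Let $\eta>0$, let $\mu$ be an $\eta$-rate, and put $K=1+2\Lambda/\eta^2$. Let two solutions of (2) have the same profile and start at $y_0,y_0+\Delta\in\mathcal S_\eta^T$. Then, up to time $T$,

$$\Big|\log\frac{v_k'(t)}{v_k(t)}\Big|\le\frac2\eta e^{-\mu t}\|\Delta\|_\mu,\qquad
\|y'(t)-y(t)\|_\mu\le Ke^{-\mu t}\|\Delta\|_\mu, \tag{5}$$

$$\|y'(t)-y(t)\|\le K'e^{-\mu t}\|\Delta\| . \tag{6}$$

The constant $K'$ does not depend on $T$, the profile or the initial states.

*Proof.* By convexity, $y_0+\theta\Delta\in\mathcal S_\eta^T$ for $0\le\theta\le1$. Fix $\theta$, and let $v,i$ and $g=i/v$ refer to the solution from that point. Its derivative $\zeta$ with respect to $\theta$ satisfies

$$\dot\zeta=A\zeta+E(gw),\qquad w=C\zeta,\qquad\zeta(0)=\Delta. \tag{7}$$

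Put $\hat w(t)=e^{\mu t}w(t)$ and $\tilde z(t)=(e^{\mu t}-1)z(t)$. Then

$$\hat w=f+z*(g\hat w),\qquad f=e^{\mu t}Ce^{At}\Delta+\tilde z*(g\hat w). \tag{8}$$

For finite $\tau\le T$, let $m$ be the maximum of $|\hat w_k|/v_k$ over $k$ and $[0,\tau]$. By (4), $|g\hat w|\le mi\le m\bar p/(\eta V)$. Therefore $|f|\le(\|\Delta\|_\mu+m\chi/\eta)V$. Lemma 3 gives

$$m\le\|\Delta\|_\mu/\eta+m\chi/\eta^2\le\|\Delta\|_\mu/\eta+m/2 .$$

So $m\le2\|\Delta\|_\mu/\eta$, and consequently

$$\frac{|w_k(t)|}{v_k(t)}\le\frac2\eta e^{-\mu t}\|\Delta\|_\mu,\qquad
|(gw)(t)|\le\frac{2\bar p}{\eta^2V}e^{-\mu t}\|\Delta\|_\mu .$$

Insert the second bound into

$$Ce^{A\sigma}\zeta(t)=Ce^{A(\sigma+t)}\Delta+\int_0^tz(\sigma+t-s)(gw)(s)\,ds .$$

Multiplying by $e^{\mu\sigma}$ gives $\|\zeta(t)\|_\mu\le Ke^{-\mu t}\|\Delta\|_\mu$. Since $A+\mu I$ is Hurwitz, the same bound inserted into (7) gives $\|\zeta(t)\|\le K'e^{-\mu t}\|\Delta\|$. Integrating over $\theta$ proves (5) and (6). ∎

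**Theorem 1.** Let Assumption 1 hold, and let the loads vary arbitrarily in $[0,\bar p]$.

(a) The microgrid is robustly stable if and only if $\alpha^*>1$.

(b) If $\alpha^*<1$, then $\mathcal S$ is empty. For circuit (1), every state with positive CPL voltages can then be driven to collapse by switching loads between zero and rated power finitely many times.

(c) If $\alpha^*>1$, put $\eta^*=1-1/\sqrt{\alpha^*}$. Then

$$\mathcal D=\operatorname{int}\mathcal S=\bigcup_{0<\eta<\eta^*}\mathcal S_\eta ,$$

and this set is convex. Each $\mathcal S_\eta$ in the union is convex, forward invariant and contains $0$. Estimates (4)–(6) hold on it for all time.

*Proof.* (b) Suppose $y_0\in\mathcal S$. The zero profile shows that $e^{A\tau}y_0\in\mathcal S$ for all $\tau$. Given $\epsilon>0$, take $\tau$ large and apply Lemma 2 with $y_0'=e^{A\tau}y_0$. It shows that $(0,(1+\epsilon)V,\bar p)$ is secure. By scaling, $\alpha^*\ge(1+\epsilon)^{-2}$, so $\alpha^*\ge1$. The switching statement is proved in Appendix A.

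(c) By scaling, $0\in\mathcal S_\eta$ for $0\le\eta<\eta^*$. Choose $c>0$ with $|Ce^{At}\Delta|\le c\|\Delta\|V$ for all $t\ge0$ and all $\Delta$. Lemma 2 gives

$$\operatorname{dist}(y_0,\mathcal S_\eta)<(\eta-\eta')/c\ \Longrightarrow\ y_0\in\mathcal S_{\eta'}\qquad(0\le\eta'<\eta). \tag{9}$$

So the sets are nested, and their union lies in $\operatorname{int}\mathcal S$.

Now fix $\eta\in(0,\eta^*)$, and let $y_0\in\operatorname{int}\mathcal S$. Then $y_0/(1-\theta)\in\mathcal S$ for some $\theta\in(0,1)$. Apply Lemma 1 to the data $(y_0/(1-\theta),V)$ and $(0,(1-\eta)V)$, with weights $1-\theta$ and $\theta$. This gives $y_0\in\mathcal S_{\theta\eta}$. Hence the union equals $\operatorname{int}\mathcal S$, which is convex. By (4) and (6), it lies in $\mathcal D$.

Conversely, let $y_0\in\mathcal D$. Since $y(t;0,p)\in\mathcal S_\eta$, there is a time $\tau$ at which every $y(\tau;y_0,p)$ is within $\eta/(2c)$ of $\mathcal S_\eta$. These solutions have a common positive voltage bound. The vector field is therefore Lipschitz near them, uniformly in the profile. By Gronwall's inequality, all solutions from some neighborhood of $y_0$ exist on $[0,\tau]$ and end at distance less than $\eta/c$ from $\mathcal S_\eta$. By (9) they end in $\mathcal S$. So $y_0\in\operatorname{int}\mathcal S$.

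(a) If $\alpha^*>1$, take $\mathcal R=\mathcal S_\eta$ with $0<\eta<\eta^*$. By (9), a uniform neighborhood of $\mathcal R$ lies in $\mathcal S_{\eta/2}$, where (4) and (6) apply.

Conversely, assume Definition 2 holds. Let $\mathcal U=\{y+\Delta:y\in\mathcal R,\ \|\Delta\|\le\rho\}$, and choose $\tau>0$ with $Ke^{-\mu\tau}\le1/2$. Every solution from $\mathcal U$ is within $\rho/2$ of a point of $\mathcal R$ at time $\tau$.

On the region $v\ge v_*/2$ the vector field is uniformly Lipschitz, and replacing $p$ by $\alpha p$ changes it by $O(\alpha-1)$. Hence there is an $\alpha>1$ such that every solution from $\mathcal U$ with ratings $\alpha\bar p$ exists on $[0,\tau]$ and ends in $\mathcal U$. By iteration, the states of $\mathcal U$ are secure for $\alpha\bar p$. Part (b), applied to these ratings, gives $\alpha^*\ge\alpha>1$. ∎

**Corollary 1.** Suppose $\alpha^*>1$. Each periodic profile has a periodic solution with the same period that attracts all of $\mathcal D$ exponentially. Each constant $p\in[0,\bar p]$ has exactly one equilibrium in $\mathcal D$, which is exponentially stable and attracts all of $\mathcal D$. Every equilibrium with $p\in[0,\bar p]$ and $v\ge V/2$ lies in $\mathcal D$.

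*Proof.* Fix $\eta\in(0,\eta^*)$. The solution $y(t)=y(t;0,p)$ is bounded by (4). If $s$ is a multiple of the period, (6) gives

$$\|y(t+s)-y(t)\|\le K'e^{-\mu t}\|y(s)\|.$$

So the samples of $y$ at multiples of the period converge to a point of $\operatorname{cl}\mathcal S_\eta\subset\mathcal S_{\eta/2}$, which the period map fixes. For constant $p$, every $s$ is allowed, and $y(t)$ converges to an equilibrium in $\operatorname{cl}\mathcal S_\eta$. Attraction, stability and uniqueness follow from Theorem 1(c), (6) and (9).

Now let $y$ be an equilibrium with current $i$ and voltage $v\ge V/2$. For $0\le\theta\le1$, the point $\theta y$ is an equilibrium with current $\theta i$ and voltage $v^\theta=(1-\theta)V+\theta v$. Its power lies in $[0,\bar p]$, because

$$v-\theta v^\theta=(1-\theta)\big((1+\theta)v-\theta V\big)\ge0 .$$

By the first part, $\theta y\in\mathcal D$ if and only if $\theta y\in\operatorname{cl}\mathcal S_\eta$. The set of such $\theta$ is thus open and closed in $[0,1]$. It contains $0$, so it contains $1$. ∎

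*Remark 2.* A collapse margin therefore implies local robust stability in the sense of [1], whenever the lower voltage limits are at least $V/2$. It also gives the existence of the equilibria, which that definition does not address.

*Remark 3.* The vector $V$ is linear in $v^{\rm ref}$. By Lemma 1 and Theorem 1(a), the pairs $(v^{\rm ref},\sqrt{\bar p})$ with $V>0$ that make the microgrid robustly stable form a convex set. Also, the convex hull of any inner estimates of $\mathcal D$ is again an inner estimate, however they were obtained.

### C. Evaluation of the Margin

The definition of $\alpha^*$ involves profiles of unbounded duration. The next result shows that a slow route to collapse can be replaced by a short one with slightly larger loads.

**Theorem 2.** Let Assumption 1 hold. Let $0<\eta<1/2$, let $\mu$ be an $\eta$-rate, and let $T>0$ satisfy

$$T\ge\frac2\mu\log\Big(1+\frac{2\Lambda}{\eta^2}\Big).$$

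If $(0,V,\bar p/(1-2\eta)^2)$ is $2T$-secure, then $(0,V,\bar p)$ is secure.

*Proof.* By scaling, $0\in\mathcal S_{2\eta}^{2T}$. Let $\mathcal R$ be the set of all states $y(T;0,p)$. It contains $0$, and $\mathcal R\subset\mathcal S_{2\eta}^T$ by Lemma 2. The currents leading to $\mathcal R$ are at most $\bar p/(2\eta V)$, so $\|r\|_\mu\le\Lambda/(2\eta)$ for $r\in\mathcal R$.

Put $\mathcal U=\{r+\Delta:\ r\in\mathcal R,\ \|\Delta\|_\mu<\eta\}$. Lemma 2 gives $\mathcal U\subset\mathcal S_\eta^T$. With $K=1+2\Lambda/\eta^2$ we have $e^{-\mu T}\le K^{-2}$. For $y_0\in\mathcal U$, estimate (5) therefore yields

$$\|y(T;y_0,p)-y(T;0,p)\|_\mu\le Ke^{-\mu T}\|y_0\|_\mu<\frac{\eta+\Lambda/(2\eta)}{K}\le\eta .$$

So every solution from $\mathcal U$ survives for time $T$ and returns to $\mathcal U$. Since $0\in\mathcal U$, the claim follows by iteration. ∎

Applying the theorem to scaled ratings shows that the finite-horizon margins decrease to $\alpha^*$. For a fixed network and fixed ratings, a horizon $O(\eta^{-2}\log(1/\eta))$ suffices in the theorem.

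A coarser estimate needs only the impulse response. Define

$$W_{kl}=\int_0^\infty\max\{z_{kl}(t),0\}\,dt,\qquad \nu=\max_k\sum_l\frac{W_{kl}\,\bar p_l}{V_kV_l}.$$

**Theorem 3.** Under Assumption 1, $\alpha^*\ge1/(4\nu)$, with $1/0=\infty$. If also $Z_0\ge0$ entrywise, as for circuit (1), then

$$\frac1{4\nu}\le\alpha^*\le\frac2\nu .$$

*Proof.* Let $4\alpha\nu<1$, and start at $y_0=0$ with ratings $\alpha\bar p$. Up to the first time at which some $v_k=V_k/2$, we have $0\le i\le2\alpha\bar p/V$. At that time (3) would give $v\ge(1-2\alpha\nu)V>V/2$. So there is no such time, and the triple is secure.

For the upper bound, suppose $\alpha\nu>2$ and $(0,V,\alpha\bar p)$ is secure. Choose $c>1$ with $c(1+c)\le\alpha\nu$, and put $J=c\bar p/(\nu V)$. Then $WJ\le cV$, with equality in some row $k$.

The negative part of $z$ has integral $W-Z_0\le W$. Every current with $0\le i\le J$ therefore produces $v\le(1+c)V$, and hence $vi\le\alpha\bar p$. By continuation, all such currents keep $v>0$.

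Now take $i_l(t)=J_l$ when $z_{kl}(\tau-t)>0$, and $i_l(t)=0$ otherwise. As $\tau\to\infty$, the resulting value $v_k(\tau)$ tends to $(1-c)V_k<0$. This is a contradiction. ∎

*Remark 4.* The lower bound has the form of the static solvability condition of [16], with $W$ in place of the resistance matrix. It is attained by a single load with a parallel capacitor, fed through a resistor. For circuit (1) of any size, $\nu<1/4$ thus guarantees robust stability, while $\nu>2$ makes collapse possible from every state.

### D. Discussion of Minimum Loads and Voltage Bands

The setting of [1] also includes minimum loads and voltage limits. Let $0\le\underline p<\bar p$ and $0<\underline v<\bar v$, and put $\beta=(\bar v-\underline v)/(\bar v+\underline v)$. Let $\mathcal B(\underline p,\bar p)$ be the set of initial states from which $\underline v<v(t)<\bar v$ holds for all time and all measurable $p$ with values in $[\underline p,\bar p]$. Definition 2 applies verbatim to any range of loads.

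The polytope of [1] consists of the matrices

$$A_g=A+E\operatorname{diag}(g)C,\qquad \underline g:=\underline p/\bar v^2\le g\le\bar g:=\bar p/\underline v^2 .$$

Put $c=(\bar g+\underline g)/2$ and $r=(\bar g-\underline g)/2$. With extrema taken over $s\in[\underline v_k,\bar v_k]$, define

$$h_k=\min_s\Big(\frac{\bar p_k}{s}+c_ks\Big)-\max_s\Big(\frac{\underline p_k}{s}+c_ks\Big).$$

**Theorem 4.** Let Assumption 1 hold.

(a) The convex hull of $\mathcal B((1-\beta^2)\underline p,\bar p)$ lies in $\mathcal B(\underline p,\bar p)$. In particular, $\mathcal B(0,\bar p)$ is convex.

(b) Suppose $\mathcal B(\underline p,\bar p)\ne\emptyset$ and

$$\underline p/(1-\beta^2)<p^{\rm lo}\le p^{\rm hi}<(1-\beta^2)\bar p .$$

Then the microgrid is robustly stable for the range $[p^{\rm lo},p^{\rm hi}]$. Any two solutions from $\mathcal B(\underline p,\bar p)$ with the same profile in this range converge to each other exponentially.

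(c) Suppose $\mathcal B(\underline p,\bar p)\ne\emptyset$ and

$$h>r\,(\bar v-\underline v). \tag{10}$$

Then there is a $P\succ0$ with $PA_g+A_g^TP\prec0$ for all $\underline g\le g\le\bar g$. That is, the $2^n$ vertex LMIs of [1, Lemma 1] are feasible.

*Remark 5.* The proof is in Appendix B. Condition (10) involves only the load and voltage limits. For $\underline p=0$, the bound $h\ge2\sqrt{\bar pc}-c\bar v$ shows that it holds whenever $\bar v/\underline v<\tfrac12+\sqrt2$. Under (10), infeasibility of the vertex LMIs proves that a band violation is possible from every initial state.

## IV. Case Study

### A. The Nine-Bus Microgrid

The example of [1] has identical buses with the following data.

| Quantity | Value |
|---|---|
| $r_{sk},\ r_{lk}$ | $0.05\ \Omega$ |
| $L_{sk},\ L_{lk}$ | $0.9$ mH |
| $C_{bk},\ C_{lk}$ | $0.75$ mF, $0.7$ mF |
| $v_k^{\rm ref}$ | $400$ V |
| Load range | $5$ to $20$ kW |
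| Voltage band | $360$ to $440$ V |

Here $h_k\approx34.1$ A and $r_k(\bar v_k-\underline v_k)\approx5.1$ A, so (10) holds. The vertex LMIs are therefore necessary for keeping this band, whatever the topology and droop gains.

For droop gains $0.06$, the simulations in [1] show instability from about 16 kW per load. The equilibrium voltage there is above 390 V. Given that instability, Corollary 1 implies $\alpha^*<1$ for ratings of 20 kW. By Theorem 1(b), finitely many on/off switchings can then collapse the microgrid from any state.

For droop gains $0.2$, [1] reports a feasible certificate. This does not secure the band against moving loads. If all loads draw the same current, the lines carry no current in steady state, and each load sees the impedance

$$Z(s)=\Big(sC_{lk}+\frac1{r_{lk}+sL_{lk}+\big(sC_{bk}+(r_{sk}+d_k+sL_{sk})^{-1}\big)^{-1}}\Big)^{-1}.$$

At 750 rad/s its modulus is about $4.61\ \Omega$. Inside the band, every current between $13.9$ A and $45.4$ A corresponds to an allowed power. A sinusoid spanning this range produces a voltage amplitude above 72 V, while the half-width of the band is 40 V. Hence $\mathcal B(\underline p,\bar p)$ is empty, and the converse of Theorem 4(c) fails.

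### B. Study on Conservativeness

Theorem 1 can give stability where the polytope of Jacobians contains unstable matrices. Consider one load behind a lightly damped filter, in normalized units:

$$\dot i_L=1-\varepsilon i_L-v,\qquad \dot v=i_L-p/v,\qquad 0\le p\le\kappa\varepsilon .$$

Let $y=(i_L,v-1)$ start at $a(\sin\theta_0,-\cos\theta_0)$ with $0\le a\le0.6$. Put $\theta=\theta_0+t$ and $u=(\sin\theta,-\cos\theta)$. On $[0,2\pi]$ we have $y=au+O(\varepsilon)$, uniformly in the profile, and

$$\tfrac{d}{dt}\,u^Ty=-\varepsilon i_L\sin\theta+(p/v)\cos\theta .$$

The largest possible change of $u^Ty$ over one period is therefore $\pi\varepsilon(\kappa F(a)-a)+O(\varepsilon^2)$, where

$$F(a)=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\cos\theta\,d\theta}{1-a\cos\theta}
=\frac1{\pi a}\Big(\frac{2\arccos(-a)}{\sqrt{1-a^2}}-\pi\Big).$$

Also $\|y\|\ge u^Ty$, with difference $O(\varepsilon^2)$ when $a\ge1/2$.

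We have $0.46\,F(0.6)<0.585$. So for $\kappa=0.46$ and small $\varepsilon$, the amplitude decreases over a period when $a$ is near $0.6$, and elsewhere it changes by $O(\varepsilon)$. The disc $\|y\|\le0.6$ is thus mapped into itself over each period. For $\kappa=0.45$ this gives $\alpha^*>1$, and Theorem 1 yields robust stability.

On the other hand, $F(a)\ge2/\pi+a/2+4a^2/(3\pi)$, so $0.45F(a)-a>0.007$ on $[0,0.4]$. For $\kappa=0.45$ and small $\varepsilon$, some profile therefore raises the amplitude from zero above $0.4$, and the voltage falls below $0.61$. At $v=0.61$ and rated power, the Jacobian has trace $\varepsilon(0.45/0.61^2-1)>0$. Every voltage band containing the reachable voltages thus gives a polytope with an unstable member, although the microgrid is robustly stable.

## V. Conclusion

We have studied linear networks, stable at no load, whose CPLs vary freely between zero and their ratings. For these microgrids, robust stability and a margin against voltage collapse are the same property, and the exact robust region of attraction is convex. The margin is determined to any accuracy on an explicit finite horizon. With nonnegative DC transfer resistances, the impulse response gives it within a factor of eight.

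For positive minimum loads, our results require a voltage band together with a load reserve or condition (10). We make no convexity claim for the region of attraction of a single fixed load, and we give no polynomial-time algorithm for the exact margin. Such an algorithm, and an extension to rate-limited loads, are topics for further work.

## Appendix A: Proof of the Switching Statement in Theorem 1(b)

Let $V+Cy_0>0$, and choose $\epsilon>0$ with $(1+\epsilon)^2\alpha^*<1$. By scaling and the first part of (b), some solution for $(y_0,(1+\epsilon)V,\bar p)$ collapses. Let $v'$ be its voltage.

Before the collapse, there is a first time $\tau$ at which a component $v_k$ of $v=v'-\epsilon V$ vanishes. On $[0,\tau)$ the same state trajectory solves (2) with power $0\le vi\le v'i\le\bar p$. So (2) can reach points arbitrarily close to $y^*=y(\tau)$.

The dynamics are affine in $p$. By the relaxation theorem [17], a solution on a compact interval with $v>0$ is a uniform limit of solutions whose profiles are piecewise constant with values in $\prod_l\{0,\bar p_l\}$. Such profiles therefore also reach points arbitrarily close to $y^*$.

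From such a point, switch on load $k$ alone. In the unit ball around $y^*$, all coordinates of (1) other than $v_k$ have speed at most some constant $b$, while

$$\dot v_k\le b-\bar p_k/(C_{lk}v_k).$$

If the starting value $\delta$ of $v_k$ is small, then $v_k$ decreases and $\frac d{dt}v_k^2\le-\bar p_k/C_{lk}$. For a starting point close enough to $y^*$, the solution thus collapses within time $C_{lk}\delta^2/\bar p_k$, before it can leave the ball. ∎

## Appendix B: Proof of Theorem 4

Continuation holds for $\mathcal B$ as well. A trajectory from $\mathcal B$ whose power has stayed in the allowed range cannot reach the boundary of the band.

(a) Let $m=(\underline v+\bar v)/2$ and $\ell(v)=\underline p(2m-v)/m^2$. This function is affine, and on the band

$$(1-\beta^2)\underline p\le v\,\ell(v)\le\underline p .$$

Take two states of $\mathcal B((1-\beta^2)\underline p,\bar p)$, or any finite number of them, with convex weights $\theta_j$. Fix a profile in $[\underline p,\bar p]$. As in Lemma 1, run one copy of the network from each state, with $v=\sum_j\theta_jv^j$ and

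$$i^j=\ell(v^j)+\sigma\Big(\frac{\bar p}{v^j}-\ell(v^j)\Big),\qquad
\sigma=\frac{p/v-\ell(v)}{\sum_j\theta_j\bar p/v^j-\ell(v)} .$$

By convexity of $1/v$, the denominator is at least $\bar p/v-\ell(v)>0$, so $0\le\sigma\le1$. Each copy therefore draws power in $[(1-\beta^2)\underline p,\bar p]$ and stays in the band. Since $\sum_j\theta_ji^j=p/v$, their convex combination solves (2) and stays in the band.

(b) Take two solutions from $\mathcal B(\underline p,\bar p)$, possibly equal, with the same profile in $[p^{\rm lo},p^{\rm hi}]$. Let $v,v'$ be their voltages, and put $g=p/(vv')\le\bar g$. Their currents are $gv'$ and $gv$.

Suppose $w=f+z*(gw)$, with all $|f_k|\le\epsilon$. Subtract $gw$ from the first current and add it to the second. The voltages become

$$u=v+w-f,\qquad u'=v'-w+f,$$

and the powers become

$$p\,\frac{uu'}{vv'}\Big(1-\frac f{u'}\Big),\qquad p\,\frac{uu'}{vv'}\Big(1+\frac fu\Big).$$

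Any two voltages $s,s'$ in the band satisfy $1-\beta^2\le4ss'/(s+s')^2\le1$. Since $u+u'=v+v'$, the ratio $uu'/(vv')$ lies between $1-\beta^2$ and $1/(1-\beta^2)$ while $u,u'$ are in the band.

For some $\epsilon>0$ depending only on the limits, both powers then lie in $[\underline p,\bar p]$. By continuation, $u$ and $u'$ stay in the band, so $|w|\le\bar v-\underline v+\epsilon$. By linearity, $\|w\|_\infty\le\gamma\|f\|_\infty$ on every interval $[0,\tau]$, with one constant $\gamma$.

Now apply (8) to any solution of (7) with this $g$. For small $\mu$, the map $\hat w\mapsto\tilde z*(g\hat w)$ has sup-norm gain at most $1/(2\gamma)$. Hence $\|\hat w\|_\infty\le2\gamma\sup_t\|e^{\mu t}Ce^{At}\Delta\|_\infty$. As in Lemma 4, this gives $\|\zeta(t)\|\le K'e^{-\mu t}\|\Delta\|$ with uniform constants.

The difference of the two solutions satisfies (7), which proves their convergence. When the two solutions coincide, (7) is the linearization along that solution. Since $\mathcal B(\underline p,\bar p)$ is forward invariant, its decay is uniform in the starting time. The second derivatives of $p/v$ are uniformly bounded near the band. Variation of constants and Gronwall's inequality then give Definition 2 with $\mathcal R=\mathcal B(\underline p,\bar p)$.

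(c) Let $a_k=\max_s(\underline p_k/s+c_ks)$. Start in $\mathcal B(\underline p,\bar p)$ and apply $i=u-cv$, where $u$ is any measurable input with $a\le u\le a+h$. Inside the band, $\underline p\le vi\le\bar p$. By continuation, the linear system

$$\dot y=A_cy-E(u-cV)$$

keeps its voltages in the band for every such input.

Let $\phi(t)=Ce^{A_ct}E$ and $M_{kl}=\int_0^\infty|\phi_{kl}|\,dt$. Compare two inputs whose difference has components $h_l\operatorname{sign}\phi_{kl}(\tau-t)$, and let $\tau\to\infty$. This gives $Mh\le\bar v-\underline v$, so $\phi$ is integrable. The triple $(A_c,E,C)$ is stabilizable and detectable, because $A_c-E\operatorname{diag}(c)C=A$ is Hurwitz. Hence $A_c$ is Hurwitz.

Put $R=\operatorname{diag}(r)$ and $N=RM$. By (10), $Nh<h$, so the nonnegative matrix $N$ has spectral radius below one. There is thus an $h'>0$ with $N^Th'<h'$. Let $D=\operatorname{diag}(\sqrt{h'/h})$. Schur's test with the vector $\sqrt{hh'}$ gives $\|DND^{-1}\|_2<1$.

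On the imaginary axis, the entries of $DRC(sI-A_c)^{-1}ED^{-1}$ are bounded in modulus by those of $DND^{-1}$. Its $H_\infty$ norm is therefore below one. The bounded real lemma [18] gives a $P\succ0$ with

$$PA_c+A_c^TP+PED^{-2}E^TP+C^TR^2D^2C\prec0 .$$

For $\Gamma=\operatorname{diag}(g-c)$ with $|g-c|\le r$, completing the square gives

$$PE\Gamma C+C^T\Gamma E^TP\preceq PED^{-2}E^TP+C^TR^2D^2C .$$

Thus $PA_g+A_g^TP\prec0$. ∎
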